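# How much of the maximum likelihood classifier survives without class priors? Sharp limits for repeated measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshida, Washio, Ohshiro and Taniguchi showed that the maximum likelihood label of one measurement can be recovered from positive and unlabeled data without any class prior. We determine how far this principle extends when training uses single readings and a new object is read $k$ times, independently given its class. Performance is the fraction of the optimal Youden index that a method always retains. If the labeled set may contain false positives and is only known to be richer in positives than the unlabeled set, the best fraction is exactly $2^{k-1}/(2^k-1)$. An explicit rule attains it for all class densities. The same construction retains one half for any number of distinct, conditionally independent sensors that share their training priors, and one half is the best constant valid for all $k$. With correct labels, the best fraction is $(7+4\sqrt2)/17$ for two readings and is below $0.82$ for every $k\ge2$. With correct labels we also show that the best guarantee as a power of the optimal error has exponent exactly $\lceil k/2\rceil/k$. These values refer to known training densities, and we bound the effect of estimating them on the explicit rule.

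**Keywords:** Classification from positive and unlabeled data, likelihood invariance, repeated measurement, lower bound, Harris inequality

## 1. Introduction

Classification from positive and unlabeled data (PUC) suits measurement tasks in which the sensor is stable but the class proportions are not. For such tasks, Yoshida et al. [15] target the maximum likelihood label. If $p^+$ and $p^-$ are the class densities and $u=\pi_Dp^++(1-\pi_D)p^-$ is the unlabeled density, their core theorem states that

$$p^+(x)\ge p^-(x)\iff p^+(x)\ge u(x).\tag{1}$$

Thus ignorance of $\pi_D$ costs nothing. Their methods NL-PUC and EL-PUC both estimate the right side of Eq. (1).

The usual way to improve a measurement is to repeat it. For example, a concrete member can be probed at several points, and a patient can be examined with several instruments. The maximum likelihood rule then compares $\prod_ip^+(x_i)$ with $\prod_ip^-(x_i)$. Equation (1) no longer applies, because a product of mixtures is not a mixture of the two products. We ask how much of the optimal performance can still be guaranteed. We also allow falsely labeled positives, an issue left open in [15].

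This paper makes four contributions, all for readings that are independent given the class.

1. We construct a rule that uses no class prior and retains the fraction
$$c_k=\frac{2^{k-1}}{2^k-1}=1,\ \frac23,\ \frac47,\ \frac8{15},\ \dots$$
of the optimal Youden index for $k$ repeated readings. It retains $1/2$ for distinct sensors with shared training priors. Equation (1) is the case $k=1$.
2. We prove that no method exceeds $c_k$ when the labeled set is only known to be richer in positives than the unlabeled set.
3. For correct labels, we prove that a constant loss remains for every $k\ge2$, and we find it exactly for $k=2$.
4. For correct labels and every $k$, we find the best power of the optimal error that can be guaranteed. The power is unchanged by any positive upper bound on $\pi_D$.

## 2. Problem setting

An object has a label $Y\in\{P,N\}$ and readings $X=(X_1,\dots,X_k)$. Reading $i$ has class densities $p_i^+$ and $p_i^-$ with respect to a σ-finite measure. No smoothness or irreducibility is assumed.

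**Assumption 1.** The readings are independent given $Y$, so the class densities of $X$ are $P^\pm(x)=\prod_ip_i^\pm(x_i)$. □

**Assumption 2.** The training data are independent single readings. For sensor $i$, the labeled set $D_P$ and the unlabeled set $D_U$ have densities

$$l_i=\pi_Lp_i^++(1-\pi_L)p_i^-,\qquad u_i=\pi_Dp_i^++(1-\pi_D)p_i^-,\tag{2}$$

where $0<\pi_D<\pi_L\le1$ are unknown and do not depend on $i$. □

A model is *repeated* if $p_i^\pm$ do not depend on $i$. It is *clean* if $\pi_L=1$, as in [15].

A classifier is a function $\phi(x)\in[0,1]$, the probability of answering $P$. Its Youden index, the true positive rate minus the false positive rate, is

$$J(\phi)=\int\phi\,(P^+-P^-).$$

The sum of its two error rates is $R(\phi)=1-J(\phi)$. Neither quantity involves the class prior at measurement time. Write $f_\pm=\max(\pm f,0)$. The maximum likelihood classifier attains the optimal values

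$$J^*=\int(P^+-P^-)_+,\qquad R^*=1-J^*=\int\min(P^+,P^-).$$

A *prior-free method* is any map from the training densities $(l_i,u_i)_{i\le k}$ to a classifier. Its *efficiency* on a class of models is the largest $c$ such that $J(\phi)\ge cJ^*$ throughout the class.

A limit on prior-free methods also limits the expected performance of every learning algorithm, at every sample size. Indeed, $J$ is linear, and the average of a learned classifier over its training data depends only on the training densities.

## 3. Related work

Two lines of work bear on this problem. The first concerns one reading. The maximum likelihood classifier can be recovered from two mixtures with unknown proportions [6,11,15], although the proportions themselves are not identifiable without a condition such as irreducibility [3]. Bakshi and Maity [2] show that, under unknown label noise rates, the balanced binary problem is the only one whose Bayes classifier is identifiable in general. These results give efficiency one at $k=1$ and no guarantee for $k\ge2$.

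The second concerns the combination of readings. Nachman and Thaler [12] build optimal multi-event classifiers by multiplying single-event likelihood ratios, which requires the ratios of the true classes. Positive naive Bayes [4] takes a class prior as input. Mixture components can be identified from groups of training readings known to share a class [13], but Assumption 2 provides no such groups. Avital et al. [1] recently determined the total variation distance between product measures, which is our $J^*$, up to universal constants. Their formula uses the true marginals.

Our criteria compare one test with an oracle for each model, in the spirit of the competitive minimax approach of Feder and Merhav [8]. To our knowledge, neither a positive efficiency independent of $k$ nor any of the sharp values below was known for this problem.

We use two classical tools. One is the concavity of $t\mapsto\sum_i\log(1+tz_i)$, familiar from testing by betting [14]. The other is the Harris inequality [7,9]: if $Z$ has independent real coordinates and $f,g$ are bounded, measurable and nondecreasing in each coordinate, then

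$$\mathrm E[f(Z)g(Z)]\ge\mathrm E[f(Z)]\,\mathrm E[g(Z)].$$

The same holds if both functions are nonincreasing.

## 4. Proposed method and theoretical analysis

### 4.1. Quantile Likelihood PUC (QL-PUC)

Define

$$m_i=\frac{l_i+u_i}2,\qquad z_i=\frac{l_i-u_i}{l_i+u_i}\in[-1,1],$$

with $z_i=0$ where $m_i=0$. In Subsections 4.1 and 4.2, $\mathrm E$ and $\Pr$ refer to the reference density $M=\prod_im_i$. Under $M$, the variables $z_i=z_i(X_i)$ are independent with mean zero.

Put $\gamma=\pi_L-\pi_D$. Solving Eq. (2) gives

$$p_i^+=m_i(1+az_i),\qquad p_i^-=m_i(1-bz_i),\tag{3}$$

where $a=(2-\pi_L-\pi_D)/\gamma\ge1$ and $b=(\pi_L+\pi_D)/\gamma\ge1$. Only $a$ and $b$ are unknown. For $t\ne0$ and $z\in[-1,1]^k$, let

$$L_t(z)=\prod_i(1+tz_i)_+,\qquad H_t(z)=\operatorname{sgn}(t)\,\{L_t(z)-1\}.$$

Then $P^+-P^-=M(H_a+H_{-b})$. We rank the readings by the score

$$\Theta(z)=\sup\{t\ne0:H_t(z)\ge0\}\in[-\infty,\infty],$$

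where $\sup\emptyset=-\infty$. Let $O_+=\{z:\text{all }z_i\ge0\}$ and $O_-=\{z:\text{all }z_i<0\}$.

**Lemma 1.** For every $t\ne0$,

$$\{H_t\ge0\}=\{\Theta\ge t\}.$$

The functions $H_t$ and $\Theta$ are symmetric and nondecreasing in each coordinate. Moreover, $\Theta=+\infty$ on $O_+$ and $\Theta=-\infty$ on $O_-$. □

*Proof.* The function $t\mapsto\log L_t(z)$ is concave with values in $[-\infty,\infty)$, and it vanishes at $t=0$. Hence its chord slope $t^{-1}\log L_t(z)$ is nonincreasing on $\mathbb R\setminus\{0\}$. This slope has the sign of $H_t(z)$. Therefore $H_t\ge0$ for $t<\Theta$, and $H_t<0$ for $t>\Theta$. Continuity in $t$ gives $H_t\ge0$ at $t=\Theta$.

Each factor of $L_t$ is nonnegative. It is nondecreasing in $z_i$ for $t>0$ and nonincreasing for $t<0$. Thus $H_t$ is nondecreasing, and so is $\Theta$. Symmetry is clear. Finally, for every $t\neq0$ we have $H_t\ge0$ on $O_+$ and $H_t<0$ on $O_-$. □

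The lemma says that the likelihood comparisons with $M$, over all possible priors, form one nested family of regions. QL-PUC selects a member of this family by its reference probability. It has the form

$$\phi=\mathbf 1\{\Theta>\theta\}+\kappa\mathbf 1\{\Theta=\theta\},\qquad\theta\in[-\infty,\infty],\quad\kappa\in[0,1].\tag{4}$$

**General version.** Choose $\theta$ and $\kappa$ so that $\mathrm E\phi=1/2$.

**Repeated version.** Let $q_\pm=\Pr(O_\pm)$. Set $\phi=1$ on $O_+$ and $\phi=0$ on $O_-$. Elsewhere use Eq. (4), with $\theta$ and $\kappa$ chosen so that

$$\mathrm E\phi=\tau:=\frac{1-q_-}{2-q_+-q_-}.\tag{5}$$

Since $2-q_+-q_-\ge1$, we have $q_+\le\tau\le1-q_-$. Hence both versions exist by the usual randomized quantile construction.

In both versions, $\phi$ is symmetric and nondecreasing in $z$. It equals one on $\{\Theta>\theta\}$ and zero on $\{\Theta<\theta\}$. For $k=1$, the repeated version is $\mathbf 1\{l_1\ge u_1\}$, the rule of [15].

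### 4.2. Theoretical accuracy of QL-PUC

The exact constant requires a conditional form of the Harris inequality. It reflects the known positive dependence of order statistics [10], and we give a direct proof.

**Lemma 2.** Let $Z_1,\dots,Z_k$ be i.i.d. real variables. Let $A=\{\max_iZ_i\in I\}$ have positive probability, where $I$ is an interval. If $f,g$ are bounded, measurable, symmetric, nondecreasing in each coordinate and zero outside $A$, then

$$\Pr(A)\,\mathrm E[fg]\ge\mathrm E[f]\,\mathrm E[g].$$ □

*Proof.* Write $Z_i=Q(U_i)$, where $Q$ is the quantile function and the $U_i$ are independent uniforms on $(0,1)$. Let $W=\max_iU_i$. Up to permutation, $(U_i)$ has the law of $(W,WV_2,\dots,WV_k)$, where the $V_j$ are uniform and $W,V_2,\dots,V_k$ are independent.

By symmetry, $f$ and $g$ can be represented as functions of $(W,V_2,\dots,V_k)$, and these functions are nondecreasing. Conditioning on $A=\{Q(W)\in I\}$ changes only the law of $W$ and preserves independence. The Harris inequality gives

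$$\mathrm E[fg\mid A]\ge\mathrm E[f\mid A]\,\mathrm E[g\mid A].$$

Multiplying by $\Pr(A)^2$ proves the claim. □

In the rest of this subsection, $c=1/2$ for the general version, and $c=c_k$ for the repeated version applied to a repeated model.

**Lemma 3.** For every $t\ne0$, QL-PUC satisfies

$$\mathrm E[H_t\phi]\ge c\,\mathrm E[(H_t)_+]-(1-c)\,|\mathrm EH_t|.$$ □

*Proof.* We first show that

$$\mathrm E[(H_t)_+\phi]\ge c\,\mathrm E[(H_t)_+],\qquad\mathrm E[(H_t)_-(1-\phi)]\ge c\,\mathrm E[(H_t)_-].\tag{6}$$

The first pair of factors is nondecreasing and the second pair is nonincreasing. For the general version, Eq. (6) is therefore the Harris inequality.

For the repeated version, let $q=\Pr(z_1<0)$. Since $\mathrm Ez_1=0$, either $z_1=0$ almost surely, in which case Eq. (6) is trivial, or $0<q<1$.

Both $(H_t)_+$ and $\phi$ vanish on $O_-$. Lemma 2 with $A=\{\max_iz_i\ge0\}$ gives the first inequality with constant $\tau/(1-q_-)$. Both $(H_t)_-$ and $1-\phi$ vanish on $O_+$. Lemma 2 applied to $-z$, with $A=\{\max_i(-z_i)>0\}$, gives the second with constant $(1-\tau)/(1-q_+)$. By Eq. (5), both constants equal

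$$\frac1{2-q^k-(1-q)^k}\ge\frac1{2-2^{1-k}}=c_k.$$

This proves Eq. (6).

Suppose that $t\le\theta$. Wherever $\phi>0$ we have $\Theta\ge t$, so $H_t\ge0$ by Lemma 1. Hence

$$\mathrm E[H_t\phi]=\mathrm E[(H_t)_+\phi]\ge c\,\mathrm E[(H_t)_+].$$

Suppose that $t>\theta$. Wherever $\phi<1$ we have $\Theta<t$, so $H_t<0$. Hence

$$\begin{aligned}\mathrm E[H_t\phi]&=\mathrm EH_t+\mathrm E[(H_t)_-(1-\phi)]\\&\ge\mathrm EH_t+c\,\mathrm E[(H_t)_-]=c\,\mathrm E[(H_t)_+]+(1-c)\,\mathrm EH_t.\end{aligned}$$ □

**Theorem 1.** Under Assumptions 1 and 2, the general version of QL-PUC has efficiency at least $1/2$. On repeated models, the repeated version has efficiency at least $c_k$.

More generally, let $\hat\phi$ be the rule built from any probability densities $\hat l_i,\hat u_i$, taken to be the same for all $i$ in the repeated version. Put $\delta=\sum_i(\|\hat l_i-l_i\|_1+\|\hat u_i-u_i\|_1)$. Then

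$$J(\hat\phi)\ge cJ^*-2(e^{2\delta/\gamma}-1).\tag{7}$$ □

*Proof.* It suffices to prove Eq. (7). Build $m_i,z_i,M,L_t,H_t$ from the estimates. Lemma 3 still applies, since its proof does not use Eq. (2).

We have $m_i(1+tz_i)=\frac{1+t}2\hat l_i+\frac{1-t}2\hat u_i$. When $|t|\ge1$, both coefficients are at most $|t|$ in absolute value. Taking a positive part does not increase the distance to a nonnegative function. Hence, by Eq. (3),

$$\sum_i\|m_i(1+az_i)_+-p_i^+\|_1\le a\delta,\qquad\sum_i\|m_i(1-bz_i)_+-p_i^-\|_1\le b\delta.$$

For probability densities $p_i$ and integrable $g_i$, expanding the product gives $\|\prod_ig_i-\prod_ip_i\|_1\le\prod_i(1+\|g_i-p_i\|_1)-1$. Since $a+b=2/\gamma$, it follows that

$$\|ML_a-P^+\|_1+\|ML_{-b}-P^-\|_1\le(e^{a\delta}-1)+(e^{b\delta}-1)\le\Delta:=e^{2\delta/\gamma}-1.$$

Let $G=H_a+H_{-b}=L_a-L_{-b}$. Then $\|MG-(P^+-P^-)\|_1\le\Delta$ and $|\mathrm EH_a|+|\mathrm EH_{-b}|\le\Delta$. Lemma 3 at $t=a$ and $t=-b$ yields

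$$\begin{aligned}J(\hat\phi)&\ge\mathrm E[G\hat\phi]-\Delta\\&\ge c\,\mathrm E[(H_a)_++(H_{-b})_+]-(2-c)\Delta\\&\ge c\,\mathrm E[G_+]-(2-c)\Delta\\&\ge cJ^*-2\Delta.\end{aligned}$$ □

On $\mathbb R^d$, Gaussian kernel estimates from $n$ samples converge in $L_1$ for every density when the bandwidth satisfies $h\to0$ and $nh^d\to\infty$ [5]. Thus the last term of Eq. (7) tends to zero for each fixed model. Only single-reading densities need to be estimated.

### 4.3. Limit of all prior-free methods

Our examples use binary readings. Let $B_s$ be the Bernoulli law with mean $s$.

The impossibility results in Theorems 2–4 also hold for positive densities with bounded continuous second derivatives, as assumed in [15]. To see this, replace each bit by a unit-variance Gaussian with mean $\pm\mu$. Every classifier of the Gaussian readings induces a randomized classifier of the bits with the same $J$ in every model. Also, $J^*$ converges to its binary value as $\mu\to\infty$, since the bits can be decoded by their signs. Each proof compares only two models at a time, so we may fix their parameters and then take $\mu$ large.

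**Theorem 2.** The best efficiency on repeated models is exactly $c_k$. On all models satisfying Assumptions 1 and 2, it lies in $[1/2,c_k]$, so its infimum over $k$ is exactly $1/2$. □

*Proof.* By Theorem 1, it remains to bound the efficiency on repeated models. Let $0<\varepsilon<1/4$, $l=B_{1/2+\varepsilon}$ and $u=B_{1/2-\varepsilon}$. These training laws arise, with $0<\pi_D<\pi_L<1$, from both of the models

$$\text{I}:\ (p^+,p^-)=(B_1,B_{1/2-2\varepsilon}),\qquad\text{II}:\ (p^+,p^-)=(B_{1/2+2\varepsilon},B_0).$$

In each, $J^*=1-(1/2-2\varepsilon)^k\ge1-2^{-k}$. A prior-free method uses the same $\phi$ in both, and

$$J_{\rm I}(\phi)+J_{\rm II}(\phi)=\phi(1,\dots,1)-\phi(0,\dots,0)+\int\phi\,\big(B_{1/2+2\varepsilon}^{\otimes k}-B_{1/2-2\varepsilon}^{\otimes k}\big)\le1+4k\varepsilon.$$

Its efficiency is therefore at most $(1+4k\varepsilon)/\{2(1-2^{-k})\}$, which tends to $c_k$ as $\varepsilon\to0$. □

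For large $k$ and $\varepsilon\ll1/k$, the maximum likelihood classifier is almost perfect in both models. Every prior-free method nevertheless has a balanced error $R/2$ of at least $1/4-k\varepsilon$ in one of them.

### 4.4. Limits with correctly labeled positives

We now turn to the labeling assumption of [15].

**Theorem 3.** On clean repeated models with $k\ge2$, the best efficiency lies in $[c_k,0.82)$. For $k=2$ it equals

$$\frac{7+4\sqrt2}{17}\approx0.7445,$$

and the same value holds on all clean models with two sensors. □

*Proof. Impossibility.* Fix $0<s<1/k$ and a small $\varepsilon>0$. Let $l=p^+=B_s$ and $u=B_{s+\varepsilon}$. These laws arise from a weak model and a strong model,

$$\text{W}:\ p^-=B_{s+2\varepsilon},\qquad\text{S}:\ p^-=B_1.$$

Let $\bar\phi$ be the average of $\phi$ over the $k$ patterns containing exactly one 1.

In W, a pattern with $j$ ones has

$$P^--P^+=2\varepsilon s^{j-1}(1-s)^{k-j-1}(j-ks)+O(\varepsilon^2).\tag{8}$$

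For small $\varepsilon$, this is negative only at $j=0$. Hence $J^*=2\varepsilon k(1-s)^{k-1}+O(\varepsilon^2)$. Counting only the loss at $j=1$ gives

$$1-J/J^*\ge\bar\phi\lambda_1-O(\varepsilon),\qquad\lambda_1=\frac{1-ks}{1-s}.\tag{9}$$

In S, we have $J^*=1-s^k$, and the patterns with $j=1$ occur only in class $P$. Thus

$$1-J/J^*\ge(1-\bar\phi)\lambda_2,\qquad\lambda_2=\frac{ks(1-s)^{k-1}}{1-s^k}.$$

The larger of $\bar\phi\lambda_1$ and $(1-\bar\phi)\lambda_2$ is at least $(1/\lambda_1+1/\lambda_2)^{-1}$. Letting $\varepsilon\to0$, the efficiency is at most $1-(1/\lambda_1+1/\lambda_2)^{-1}$.

For $s=1/(2k)$, we have $\lambda_1\ge1/2$ and $\lambda_2\ge e^{-1/2}/2$. The bound is then at most $1-(2+2\sqrt e)^{-1}<0.82$. For $k=2$ and $s=1-1/\sqrt2$, it equals $1-\rho$, where $\rho=(5/2+\sqrt2)^{-1}$. This is $(7+4\sqrt2)/17$.

*Attainment.* The bound $c_k$ follows from Theorem 1. Let $k=2$, with possibly distinct sensors. If $l_i=u_i$ for both sensors, then $J^*=0$ and there is nothing to prove.

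Otherwise, let $r$ be the largest number such that $r(l_i-u_i)\le l_i$ almost everywhere for both $i$. Put $e_i=r(l_i-u_i)$. These functions are known, and they satisfy $\int e_i=0$ and $e_i\le l_i$. Since $p_i^-=l_i-(l_i-u_i)/(1-\pi_D)\ge0$, we have $p_i^-=l_i-we_i$ for an unknown $w\in(0,1]$. Therefore

$$P^+-P^-=wh,\qquad h=e_1l_2+l_1e_2-we_1e_2.$$

If both $e_i\ge0$, then $h\ge0$. If both $e_i\le0$, then $h\le0$. On these sets we give the optimal answer.

On the remaining set $\Omega=\{e_1e_2<0\}$, let $\alpha\ge1$ be the value of $l_i/|e_i|$ at the coordinate with $e_i>0$. Let $\beta\ge0$ be its value at the other coordinate, and put $v=\alpha-\beta$. Then

$$h=|e_1e_2|\,(w-v)\quad\text{on }\Omega.$$

Set $\phi=1$ if $v\le0$ and $\phi=0$ if $v\ge1$. These answers are also optimal. For $0<v<1$, set

$$\phi=\frac{y}{v+y},\qquad y=\frac{2(1-v)}{3-2v}.$$

We next bound $J^*$ from below. Let $d_i=\int(e_i)_+=\int(e_i)_-$. If $d_1d_2=0$, then $\Omega$ is null and there is no loss. Otherwise, let $\alpha_i$ and $\beta_i$ have the laws of $l_i/|e_i|$ under the densities $(e_i)_+/d_i$ and $(e_i)_-/d_i$, respectively, with all four variables independent. Integrating over the four sign patterns of $(e_1,e_2)$ gives

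$$\begin{aligned}\frac{2J^*}w=\int|h|&\ge d_1d_2\,\mathrm E\big[(\alpha_1+\alpha_2-w)+(\beta_1+\beta_2+w)\\&\qquad\qquad+|w-\alpha_1+\beta_2|+|w-\alpha_2+\beta_1|\big]\\&=\int_\Omega(\alpha+\beta+|w-v|)\,|e_1e_2|.\end{aligned}\tag{10}$$

The loss is $(J^*-J)/w=\int_\Omega\ell\,|e_1e_2|$, where

$$\ell=(v-w)_+\phi+(w-v)_+(1-\phi).$$

It vanishes unless $0<v<1$. In that range, use $\alpha+\beta=2\alpha-v\ge2-v$. The ratio $|w-v|/(2-v+|w-v|)$ increases with $|w-v|$, so the worst cases are $w=0$ and $w=1$. Hence

$$\frac{2\ell}{\alpha+\beta+|w-v|}\le\max\{v\phi,\ y(1-\phi)\}=\Big(1+\frac1v+\frac1{2(1-v)}\Big)^{-1}\le\rho.$$

The last step is the Cauchy–Schwarz bound $1/v+1/\{2(1-v)\}\ge(1+1/\sqrt2)^2$. Together with Eq. (10), this gives $J^*-J\le\rho J^*$. □

For very accurate sensors, it is more informative to compare errors. We say that a method has *exponent* $\xi$ on a class of models if $R(\phi)\le C(R^*)^\xi$ throughout the class, for some finite constant $C$ that may depend on $k$.

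**Theorem 4.** For every $k$, the largest exponent of a prior-free method on clean repeated models is $\lceil k/2\rceil/k$. This remains true if $\pi_D$ is known to be below any fixed positive number. Majority vote over the single-reading decisions of Eq. (1) attains it. □

*Proof.* Put $j=\lceil k/2\rceil$. The two error rates of the single-reading rule sum to $\omega=\int\min(p^+,p^-)$. Majority vote errs only if at least $j$ votes are wrong, so $R\le\binom kj\omega^j$. Also,

$$R^*\ge\int\prod_i\min\{p^+(x_i),p^-(x_i)\}=\omega^k.$$

This standard calculation gives the exponent $j/k$.

For the converse, let $0<\eta<1/4$ and $s=\eta^k$. Take $l=p^+=B_s$ and $u=B_{1-2\eta}$. These laws arise from both

$$\text{A}:\ p^-=B_1,\ \ \pi_D=\frac{2\eta}{1-s},\qquad\text{B}:\ p^-=B_{1-\eta},\ \ \pi_D=\frac{\eta}{1-\eta-s}.$$

Both priors tend to zero with $\eta$. Answering $N$ only on the all-ones pattern shows that $R^*_{\rm A}\le s^k$. Answering $P$ only on the all-zeros pattern shows that $R^*_{\rm B}\le(k+1)\eta^k$.

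Fix a pattern $x$ with exactly $j$ ones. If $\phi(x)\le1/2$, then

$$R_{\rm A}\ge\tfrac12s^j(1-s)^{k-j}\ge2^{-k-1}(R^*_{\rm A})^{j/k}.$$

Otherwise, since $k-j\le j$,

$$R_{\rm B}\ge\tfrac12(1-\eta)^j\eta^{k-j}\ge2^{-k-1}\eta^j\ge2^{-k-1}\Big(\frac{R^*_{\rm B}}{k+1}\Big)^{j/k}.$$

Both optimal errors are positive and tend to zero with $\eta$. This excludes every exponent above $j/k$. □

## 5. Evaluation using artificial models

Models W and S also let us evaluate the two most direct extensions of Eq. (1) to $k\ge2$ clean readings.

The *product rule* treats unlabeled data as negative and answers $P$ when $\prod_il(x_i)\ge\prod_iu(x_i)$. By Eq. (8) with $\varepsilon$ in place of $2\varepsilon$, it answers $P$ only on the all-zeros pattern when $\varepsilon$ is small. In S it therefore has $J/J^*=(1-s)^k/(1-s^k)$. Letting $s\uparrow1/k$, its efficiency is at most

$$\frac{(k-1)^k}{k^k-1}\le\frac4{3e}<\frac12.$$

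QL-PUC thus has a strictly better guarantee for every $k\ge2$, as Table 1 illustrates.

**Table 1.** Proved efficiency bounds on clean repeated models.

| | $k=2$ | $k=3$ | $k=4$ | $k\to\infty$ |
|---|---|---|---|---|
| Product rule, at most | $1/3$ | $4/13$ | $27/85$ | $1/e$ |
| QL-PUC, at least | $2/3$ | $4/7$ | $8/15$ | $1/2$ |

*Majority vote* has the best exponent, but it has no positive efficiency for $k\ge3$. In fact, every method with efficiency $c>0$ on clean repeated models has exponent at most $1/k$. To see this, note that $\lambda_1\to1$ as $s\to0$. Equation (9) then forces $1-\bar\phi\ge c/2$ when $s$ is small and $\varepsilon$ is small enough given $s$. In S this gives

$$R\ge\frac c2\,ks(1-s)^{k-1},\qquad\text{whereas}\qquad R^*=s^k.$$

For $k\ge3$, no prior-free method is therefore optimal under both criteria.

## 6. Discussion

Theorem 1 also addresses missing values, the other data defect left open in [15]. Suppose that features are independent given the class and missing completely at random. Their training marginals then satisfy Eq. (2). The general version of QL-PUC, applied to the observed features of an object, retains half of the best Youden index available from those features.

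The shared training priors are essential. If each sensor may have its own $\pi_D$, no method has efficiency above $k^{-1/2}$, even with correct labels. Take $l_i=p_i^+=B_{1/2}$ and $u_i=B_{1/2-\varepsilon}$. In model $j$, let $p_j^-=B_0$ and $p_i^-=B_{1/2-2\varepsilon}$ for $i\ne j$. Each model has $J^*\ge1/2$. With $\sigma_j=2X_j-1$ and expectation under the uniform law,

$$\sum_jJ_j(\phi)\le\mathrm E\Big[\phi\sum_j\sigma_j\Big]+2k^2\varepsilon\le\frac{\sqrt k}2+2k^2\varepsilon.$$

Averaging over $j$ and letting $\varepsilon\to0$ gives the claim.

The examples in Theorem 2 have $\pi_L$ and $\pi_D$ both near zero or both near one. Partial knowledge of the priors can exclude them. Theorem 3 measures the gain from knowing $\pi_L=1$ at $k=2$, and shows that this knowledge never removes the loss.

## 7. Conclusion

For one reading, likelihood invariance recovers the optimal classifier without class priors. For $k$ conditionally independent repetitions and arbitrary unknown priors $\pi_L>\pi_D$, the best guaranteed fraction of its Youden index is exactly $2^{k-1}/(2^k-1)$. With correct labels, the best fraction for two readings is $(7+4\sqrt2)/17$, and the best error exponent for $k$ readings is $\lceil k/2\rceil/k$.

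Two values remain undetermined. The best efficiency on clean repeated models with $k\ge3$ lies in $[c_k,0.82)$. For a fixed number $k\ge2$ of distinct sensors with possibly contaminated labels, it lies in $[1/2,c_k]$.

## References

[1] A. Avital, A. Kontorovich, R. Vershynin and G. Zou, Total variation distance between product distributions: an analytic proxy, arXiv:2609.21049, 2026.

[2] S. Bakshi and S. Maity, Bayes classifier cannot be learned from noisy responses with unknown noise rates, arXiv:2304.06574, 2023.

[3] G. Blanchard, M. Flaska, G. Handy, S. Pozzi and C. Scott, Classification with asymmetric label noise: consistency and maximal denoising, *Electronic J. of Statistics* **10** (2016).

[4] F. Denis, R. Gilleron and M. Tommasi, Text classification from positive and unlabeled examples, in *Proc. IPMU*, 2002.

[5] L. Devroye, The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates, *Annals of Statistics* **11** (1983), 896–904.

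[6] M.C. du Plessis, G. Niu and M. Sugiyama, Clustering unclustered data: unsupervised binary labeling of two datasets having different class balances, in *Proc. TAAI*, 2013.

[7] J.D. Esary, F. Proschan and D.W. Walkup, Association of random variables, with applications, *Annals of Mathematical Statistics* **38** (1967), 1466–1474.

[8] M. Feder and N. Merhav, Universal composite hypothesis testing: a competitive minimax approach, *IEEE Trans. on Information Theory* **48** (2002), 1504–1517.

[9] T.E. Harris, A lower bound for the critical probability in a certain percolation process, *Proc. Cambridge Philosophical Society* **56** (1960), 13–20.

[10] S. Karlin and Y. Rinott, Classes of orderings of measures and related correlation inequalities I, *J. Multivariate Analysis* **10** (1980), 467–498.

[11] A. Menon, B. van Rooyen, C.S. Ong and B. Williamson, Learning from corrupted binary labels via class-probability estimation, in *Proc. ICML*, 2015, pp. 125–134.

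[12] B. Nachman and J. Thaler, E pluribus unum ex machina: learning from many collider events at once, arXiv:2101.07263, 2021.

[13] R.A. Vandermeulen and C.D. Scott, An operator theoretic approach to nonparametric mixture models, *Annals of Statistics* **47** (2019), 2704–2733.

[14] I. Waudby-Smith and A. Ramdas, Estimating means of bounded random variables by betting, *J. Royal Statistical Society B* **86** (2024), 1–27.

[15] T. Yoshida, T. Washio, T. Ohshiro and M. Taniguchi, Classification from positive and unlabeled data based on likelihood invariance for measurement, *Intelligent Data Analysis* **25** (2021), 57–79.
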